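# Depth of classification trees grown by power-divergence splitting criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Shih (1999) built two families of splitting criteria, $C(\lambda)$ and $D(\lambda)$, from the power divergences. We bound the depth of the fully grown trees when $N$ objects are ordered by one predictor and their classes are independent and uniform on $J$ values. Here $J$ and $\lambda$ are fixed, and all bounds hold with probability tending to one as $N\to\infty$. Under $C(\lambda)$, the mean depth and the height lie between $N^{1-Kq\log^{12}(e/q)}$ and $N^{1-cq}$, where $c$ and $K$ are absolute constants and $q=q_{\lambda,J}$ is an explicit chi-squared tail probability. It follows that the depth becomes nearly linear for large $J$ exactly when $\lambda>1$ or $\lambda<\lambda_*\approx-0.379$. This range contains the Freeman–Tukey criterion. Under $D(\lambda)$, the height is of order $\log N$ for every $\lambda$ and $J$.

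*Keywords:* Classification tree, end-cut preference, power divergence, slow points, tree depth

## 1 Introduction

Shih (1999) placed the chi-squared and entropy criteria in a family $C(\lambda)$, $\lambda>-1$. The mean posterior improvement criterion of Taylor and Silverman (1993) belongs to a second family $D(\lambda)$. Shih's Theorem 3 shows that $C(\lambda)$ favors subnodes of equal size for $-1<\lambda<1$ if all possible splits are allowed, and Theorem 4 states the same for $D(\lambda)$. We ask how much of this balance survives when only univariate splits are available.

On a noise variable, the first CART split tends to fall near an end of the node (Breiman, Friedman, Olshen and Stone, 1984, Theorem 11.1). This end-cut preference is developed in Ishwaran (2015), Cattaneo, Klusowski and Tian (2022), and Xu, Cai and Tan (2026). Zhang and Ma (2026) counter it in regression with the same weight that turns $C(\lambda)$ into $D(\lambda)$. For the cost of a whole tree, Hocking (2024) treats the best and worst cases, and Louppe (2014) treats an average case in which split positions are assumed uniform. To our knowledge, these works give neither a polynomial lower bound nor a polynomially sublinear upper bound on the depth for random classes.

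Both kinds of bound are proved here for one predictor and a fixed number of equally likely classes that are independent of it. Section 2 attaches to $C(\lambda)$ a number called its floor, which the best score of every large node almost reaches. Let $q$ be the nominal chi-squared $p$-value of the floor. Section 3 shows that the mean depth is at least $N^{1-Kq\log^{12}(e/q)}$. Section 4 shows that the height is at most $N^{1-cq}$, and that $D(\lambda)$ gives logarithmic height. The critical values of $\lambda$ are found in Section 5. Examples and conclusions follow in Sections 6 and 7.

## 2 The floor of a criterion

The objects $1,\dots,N$ are listed in increasing order of a predictor without ties. Their classes are independent and uniform on $\{1,\dots,J\}$, where $J\ge2$. We extend this sequence to all integers when convenient, and put $\nu=J-1$.

A node is an interval $(a,b]$, and a split divides it into $(a,t]$ and $(t,b]$. Let $\pi_L,\pi_R$ be the relative sizes of the subnodes, and let $\mathbf p,\mathbf p_L,\mathbf p_R$ be the observed class proportions. The two families are

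$$C(\lambda)=\pi_LI^\lambda(\mathbf p_L:\mathbf p)+\pi_RI^\lambda(\mathbf p_R:\mathbf p),\qquad D(\lambda)=\pi_L\pi_R\,C(\lambda).$$

The power divergence (Read and Cressie, 1988) can be written as

$$I^\lambda(\mathbf x:\mathbf p)=\sum_{j:\,p_j>0}p_j\,\phi(x_j/p_j),\qquad \phi(y)=\frac{y^{1+\lambda}-1-(1+\lambda)(y-1)}{\lambda(1+\lambda)}.$$

All formulas are read as limits at $\lambda=0$.

Every impure node is split so as to maximize the criterion, with ties broken arbitrarily. Let $H$ be the height of the tree and $\bar H\le H$ the mean depth of the objects. The product $N\bar H$ is the total size of the internal nodes, so it measures the work done by exhaustive search.

Throughout, $J$ and $\lambda$ are fixed, and "with high probability" means with probability tending to one as $N\to\infty$. Positive constants $c$ and $K$ may change from line to line. They and the $O(\cdot)$ terms may depend on $J$ and $\lambda$ unless called absolute.

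Let $\mathbf u=(1/J,\dots,1/J)$. The function $\phi$ is continuous and strictly convex on $[0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi''(y)=y^{\lambda-1}$. Hence, whenever $\min_jp_j\ge1/(2J)$,

$$c|\mathbf x-\mathbf p|^2\le I^\lambda(\mathbf x:\mathbf p)\le K|\mathbf x-\mathbf p|^2,\tag{1}$$

$$2I^\lambda(\mathbf x:\mathbf p)=J|\mathbf x-\mathbf p|^2\{1+O(|\mathbf x-\mathbf u|+|\mathbf p-\mathbf u|)\}.\tag{2}$$

On this range $I^\lambda(\mathbf x:\mathbf p)$ is also Lipschitz in $\mathbf p$, uniformly in $\mathbf x$.

For an interval $A$ with class proportions $\mathbf p_A$, define

$$S(A)=\sqrt J\,|A|(\mathbf p_A-\mathbf u),\qquad T(A)=2|A|\,I^\lambda(\mathbf p_A:\mathbf u).$$

The walk $S_t=S((0,t])$ lives in a $\nu$-dimensional space. Its steps have mean zero, identity covariance and norm $\sqrt\nu$.

**Definition 1** Let $\tau_\ell$ be the minimum of $T$ over all class sequences of length $\ell$. The *floor* of $C(\lambda)$ is $\beta=\max_{\ell\ge1}\tau_\ell$. Write $q(w)=P(\chi^2_\nu\ge w)$ and $q=q(\beta)$.

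**Lemma 1** Every sequence of length $\ell$ whose class counts differ by at most one attains $\tau_\ell$. Moreover,

$$\tau_\ell=\frac{2\ell\{(J/\ell)^\lambda-1\}}{\lambda(1+\lambda)}\quad\text{for }\ell\le J,\tag{3}$$

and $\tau_\ell\to0$ as $\ell\to\infty$. If $\lambda\le2$, then $\tau_\ell\le J/2$ for all $\ell\ge J$.

**Proof.** With $x=\ell/J$ and class counts $n_j$, we have $T=2x\sum_j\phi(n_j/x)$. Convexity gives the first claim, and (3) follows. For $x\ge1$, put $a=\lfloor x\rfloor$. Then $\tau_\ell/(2xJ)$ is the error at $x$ in interpolating $y\mapsto\phi(y/x)$ linearly between $a$ and $a+1$. Therefore

$$\tau_\ell\le\frac J4\max_{a\le y\le a+1}y^{\lambda-1}x^{-\lambda}.$$

Since $1/2\le y/x\le2$, the remaining claims follow. ∎

Consider a split of a node of size $n$ into $A$ and $A'$, where $\rho=|A|/|A'|\le1$. Define its *score* $Q$ and its *contrast* $Z$ by

$$Q=2nC(\lambda),\qquad Z=\frac{S(A)-\rho S(A')}{\sqrt{|A|(1+\rho)}}.\tag{4}$$

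Put $n_0=\log^8N$. Let $G$ be the event that $|S(A)|\le\sqrt{|A|}\log N$ for all intervals $A\subset(0,N]$. By Hoeffding's inequality, $G$ holds with high probability.

**Lemma 2** On $G$, the following hold uniformly over nodes of size $n\ge n_0$.

1. If $|A|\ge n_0$, then $Q=|Z|^2+o(1)$.
2. For every split, $Q=T(A)+O(|A|n^{-1/2}\log N+|A|^2/n)$.
3. The node is impure, and its best score is at least $\beta-o(1)$.

**Proof.** We have $J|A|\,|\mathbf p_A-\mathbf p|^2+J|A'|\,|\mathbf p_{A'}-\mathbf p|^2=|Z|^2\le2\log^2N$. If $|A|\ge n_0$, the relative error in (2) is $O(\log^{-3}N)$. This proves part 1.

Next, $|\mathbf p-\mathbf u|\le n^{-1/2}\log N$, so the node is impure. Replacing $\mathbf p$ by $\mathbf u$ in the term for $A$ costs $O(|A|n^{-1/2}\log N)$. The term for $A'$ is $O(|A'|\rho^2)$ by (1). This proves part 2. For part 3, apply part 2 with $|A|$ equal to a fixed $\ell$ for which $\tau_\ell=\beta$. ∎

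## 3 A lower bound

When $q$ is small, a split with two large subnodes rarely reaches the floor. It is shown in this section that many objects must then be removed from large nodes a few at a time. These objects are analogues of the slow points of Brownian motion (Davis, 1983; Greenwood and Perkins, 1983; Kahane, 1985).

Two published results are used.

* *Strong approximation* (Zaitsev, 1998). A walk with bounded i.i.d. steps of mean zero and identity covariance can be coupled with a standard Brownian motion $W$ so that $\max_{t\le N}|S_t-W_t|=O(\log N)$ with high probability.
* *Gaussian correlation inequality* (Royen, 2014). Under a centered Gaussian law, the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities.

Let $W$ be a two-sided standard Brownian motion in $\mathbb R^\nu$. Take a closed real interval $A$ and $\rho\in(0,1]$, and let $A'$ be an adjacent interval of length $|A|/\rho$, on either side. Define $Z_W$ by (4) with the increments of $W$ in place of $S$. For $\rho=0$, put $Z_W=W(A)/\sqrt{|A|}$.

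**Lemma 3** There is an absolute constant $K_0$ with the following property. For every $w>0$, the probability that $|Z_W|^2\ge w$ for some $A\ni0$ with $1\le|A|\le4$, some side and some $\rho\in[0,1]$ is at most

$$\varepsilon(w)=K_0\,q(w)\log^{12}\{e/q(w)\}.$$

**Proof.** All constants in this proof are absolute. Since $\inf_\nu P(\chi^2_\nu\ge\nu)>0$, we may assume $w\ge\nu$. Fix the side. Let $\theta\in[0,1]^3$ encode $|A|$, the relative position of $0$ in $A$, and $\rho$. Then $Z_W=\int f_\theta\,dW$, where

$$f_\theta=(1_A-\rho1_{A'})/\sqrt{|A|(1+\rho)}$$

is a unit vector in $L^2$. Changing $\rho$ to $\tilde\rho$ changes $\rho1_{A'}$ by a function of squared norm $|A||\rho-\tilde\rho|$. Moving the ends of $A$ by $d$ moves those of $A'$ by at most $3d/\rho$. Hence $\|f_\theta-f_{\theta'}\|^2\le K|\theta-\theta'|$.

Put $X_\theta=|Z_W|^2$, which is continuous in $\theta$, and let $k=12+\log\{1/q(w)\}$. The difference $X_\theta-X_{\theta'}$ is the inner product of the independent Gaussian vectors $\int(f_\theta\pm f_{\theta'})\,dW$. Its $L^k$ norm is therefore at most $Kk\sqrt{\nu|\theta-\theta'|}$. By dyadic chaining, the oscillation of $X$ on a cube of side $d$ has $L^k$ norm at most

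$$K\sum_{j\ge0}8^{j/k}k\sqrt{\nu d2^{-j}}\le Kk\sqrt{\nu d}.$$

Take $d=ck^{-4}$ with $c$ small. By Markov's inequality, the oscillation exceeds $\sqrt\nu/(2k)$ with probability at most $e^{-k}\le q(w)$.

Let $s=1/(2k\sqrt\nu)$, so that $sw\ge\sqrt\nu/(2k)$. A change of scale in the chi-squared density and Hölder's inequality give

$$q((1-s)w)\le E\big[e^{s(\chi^2_\nu-\nu)/2};\,\chi_\nu^2\ge w\big]\le q(w)^{1-1/k}\big(Ee^{(\chi^2_\nu-\nu)/(4\sqrt\nu)}\big)^{1/k}\le3q(w).$$

Thus $X$ reaches $w$ on a given cube with probability at most $4q(w)$. There are at most $Kk^{12}$ cubes. ∎

**Theorem 1** There is an absolute constant $K$ such that, for every $J\ge2$ and $\lambda>-1$, the tree grown by $C(\lambda)$ satisfies

$$\bar H\ge N^{1-Kq\log^{12}(e/q)}$$

with high probability.

**Proof.** Put $\delta=2\varepsilon(\beta)$. We prove $\bar H\ge N^{1-9\delta}$, which is trivial unless $\delta<1/9$. Choose $w<\beta$ with $\varepsilon(w)\le\delta$, let $M=N^{1-2\delta}$, and couple $S$ with $W$.

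Call object $y$ *sheltered* if $|Z_W|^2\le w$ for all $A\ni y$ with $1\le|A|\le M$, both sides, and all $\rho\in\{0\}\cup[\log^{-4}N,1]$. By scaling and Lemma 3, the conditions with $4^j\le|A|\le4^{j+1}$ hold with probability at least $1-\delta$. They are symmetric and convex in $W$. Applying the correlation inequality to finitely many conditions and passing to the limit, we obtain

$$P(y\text{ is sheltered})\ge(1-\delta)^{1+\log_4N}\ge N^{-\delta}/2.$$

This event depends only on increments of $W$ within distance $2M\log^4N$ of $y$. So the variance of the number of sheltered objects is $O(M\log^4N)$ times its mean. By Chebyshev's inequality, there are at least $N^{1-\delta}/4$ sheltered objects with high probability.

Assume this, the event $G$, and the coupling bound. Suppose the smaller subnode $A$ of a split contains a sheltered object and $n_0\le|A|\le M$. Then $Z=Z_W+o(1)$. If $\rho<\log^{-4}N$, we also have $Z=S(A)/\sqrt{|A|}+o(1)$ on $G$. In either case Lemma 2(1) gives $Q\le w+o(1)$. By Lemma 2(3), no such split occurs in the tree.

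At each split, designate one subnode as the smaller, arbitrarily if the sizes are equal. A *main path* starts at the root or at a smaller subnode of size above $M$, and follows larger subnodes to a terminal node. The nodes of size above $M$ form a subtree with at most $N/M$ leaves. Hence there are at most $N/M=N^{2\delta}$ main paths.

Assign each sheltered object to the last main path that it enters. If the object leaves this path, it enters a smaller subnode of size at most $M$, and so of size below $n_0$. Otherwise it reaches the terminal node of the path, which also has size below $n_0$. Some main path therefore contains at least

$$\frac{N^{1-3\delta}}{4n_0}-1\ge N^{1-4\delta}$$

splits. Its nodes have distinct sizes, so $N\bar H\ge N^{2-8\delta}/2$. ∎

**Remark.** The proof uses only that every node of size at least $n_0$ is split with score at least $\beta-o(1)$. The bound therefore survives stopping by an unadjusted chi-squared test at any fixed level above $q$. If subnodes must contain at least $\ell_0$ objects, with $\ell_0$ fixed, it holds with $\beta$ replaced by $\max_{\ell\ge\ell_0}\tau_\ell$.

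## 4 Upper bounds

### 4.1 The family $C(\lambda)$

We now show that the exponent in Theorem 1 falls short of one by the right amount, apart from the logarithmic factor. Lemma 4 limits the number of small cuts with low scores. Lemma 5 obstructs long runs of small cuts with high scores.

The first is a square-root boundary estimate in the tradition of Breiman (1967). We need an exponent that is uniform in the dimension.

**Lemma 4** For fixed $v>0$, the probability that $T((0,\ell])\le v$ for all $\ell\le m$ is $O(m^{-q(v)/5})$.

**Proof.** Choose $v'>v$ with $q'=q(v')\ge0.9\,q(v)$. Let $B=\{x:|x|^2\le v'\}$ and $X_j=2^{-j}S_{4^j}$. By (1) and (2), $T((0,4^j])\le v$ implies $X_j\in B$ once $j$ is large.

As $j\to\infty$, the transitions of the Markov chain $(X_j)$ converge to those of $x\mapsto x/2+(\sqrt3/2)g$, where $g$ has the standard normal law $\gamma$. The limiting transition operator $\mathcal P$ is self-adjoint on $L^2(\gamma)$. Its eigenvalues are $1,1/2,1/4,\dots$, and only constants have eigenvalue one. For $f$ supported in $B$,

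$$0\le\langle f,\mathcal Pf\rangle\le\tfrac12\|f\|^2+\tfrac12\Big(\int f\,d\gamma\Big)^2\le(1-q'/2)\|f\|^2.$$

The transition density with respect to $\gamma$ is bounded on $B\times B$. So, from any start in $B$, the limiting chain stays in $B$ for $k$ steps with probability $O((1-q'/2)^k)$. Fix $k$ for which this bound is strictly below $(1-q'/3)^k$.

By the central limit theorem and the compactness of $B$, the bound $(1-q'/3)^k$ also holds for $k$ steps of $(X_j)$, for all large $j$ and all starts in $B$. The Markov property now gives the bound $O((1-q'/3)^{\log_4m})=O(m^{-q(v)/5})$. ∎

Fix an absolute constant $q_0\in(0,1)$ with $K_0q_0\log^{12}(e/q_0)\le2^{-222}$, and define $w$ by $q(w)=q_0$. Choose

$$v_1>v>\max(w,\beta)\quad\text{with}\quad q(v_1)\ge q_0q/2.\tag{5}$$

**Definition 2** An interval $A$ is *high* if $T(A)>v$. The stretch $(z,z+3h]$ has a *barrier* at an integer $y\in[z+h,z+2h)$ if no high interval $(s,t]\subset(z,z+3h]$ satisfies $s\le y\le t$.

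**Lemma 5** If $h$ is a sufficiently large power of two, then $(0,3h]$ has a barrier with probability at least $1/2$.

**Proof.** Let $r$ be a large fixed power of two, and write $h=2^gr$. Multiples of $r$ are called *knots*, and the intervals between consecutive knots are called *blocks*. A knot $y\in[h,2h)$ is *calm* if $|S_t-S_s|^2\le w(t-s)$ for all knots $0\le s\le y\le t\le3h$.

*Step 1. For fixed $M$, the probability that at most $M$ knots are calm is at most $1/3+o(1)$ as $g\to\infty$.*

We use a counting argument of Peierls type. Consider the half-open dyadic subintervals $V$ of $[h,2h)$ with length at least $r$. Call $V$ *bad* if some interval $[s,t]$ with integer ends meets $V$ and satisfies

$$|V|\le t-s\le4|V|,\qquad |S_t-S_s|^2\ge w(t-s).$$

Such an interval contains an end of $V$. By Donsker's theorem and Lemma 3, every $V$ is bad with probability at most $2^{-220}$ if $r$ is large. This event depends only on the steps inside $V^*$, the concentric half-open interval of length $9|V|$.

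Every knot of $[h,2h)$ that is not calm lies in a bad $V$. If at most $M$ knots are calm, then $[h,2h)$ is covered by intervals $V^*$ with $V$ bad, together with at most $M$ *extra* intervals $[y,y+r)$. Take a minimal subcover, and let $m$ be its size. Each member has a private point, covered by no other member.

We count the possible minimal covers of size $m$. Each member meets $[h,2h)$ in at most nine dyadic intervals of its own scale. The maximal ones among all these intervals form a dyadic partition with at most $9m$ parts, and there are at most $4^{9m}$ such partitions. The dyadic interval of a member that holds its private point is a part. A given part can arise in this way from at most ten candidate members. So there are at most $4^{9m}2^{90m}=2^{108m}$ covers.

Order the members by their private points. The odd-numbered members are pairwise disjoint, and so are the even-numbered ones. Hence a given cover with $m'$ members of the form $V^*$ occurs with probability at most $2^{-110m'}$.

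Covers without extra members contribute at most $\sum_{m\ge1}4^{-m}=1/3$. An extra member gives a part of length $r$, which forces at least $g+1$ parts. These covers contribute at most $2^{110M}\sum_{m>g/9}4^{-m}=o(1)$.

*Step 2. A local rearrangement turns a calm knot into a barrier.*

In a block with class counts $n_1,\dots,n_J$, give the $i$th object of class $j$ the key

$$\{i-1+j/(J+1)\}/n_j.$$

Call the block *even* if its objects appear in order of their keys, with ties broken by class. A prefix ending at key $x$ then has $xn_j+O(1)$ objects of class $j$. Let $\tilde S$ interpolate $S$ linearly between knots. It follows that $|S-\tilde S|\le K$ on an even block, while $|S-\tilde S|\le Kr$ on any block.

Suppose $y$ is calm and all blocks within distance $r^3$ of $y$ are even. The two blocks adjacent to $y$ have $n_j=r/J+O(\sqrt r)$. Fix a large $\ell_1$. If $r$ is large enough, the classes run through $1,\dots,J$ cyclically on $(y-\ell_1,y+\ell_1]$, as the keys near $0$ and near $1$ show.

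Take $(s,t]\subset(0,3h]$ with $s\le y\le t$, and put $\ell=t-s$. If $\ell\le\ell_1$, Lemma 1 gives $T((s,t])=\tau_\ell\le\beta<v$.

For $\ell>\ell_1$, consider the function $|\tilde S_t-\tilde S_s|-\sqrt{w(t-s)}$. It is convex when $s$ ranges over a block to the left of $y$ and $t$ over a block to the right. It is nonpositive at the corners of this square, and so on the whole square. Therefore

$$|S_t-S_s|/\sqrt\ell\le\sqrt w+K\ell_1^{-1/2}+Kr^{-1/2}.$$

By (2), $T((s,t])\le v$ if $\ell_1$ and then $r$ are large. Thus $y$ is a barrier.

*Step 3.* Fix such an $r$, and condition on the class counts of all blocks. These counts determine the calm knots, and the arrangements within blocks are independent and uniform. At a given calm knot, the event in Step 2 has conditional probability at least $J^{-2r^3}$. Among $M$ calm knots, at least $M/(2r^2)$ involve disjoint sets of blocks. For large $M$, one of these events occurs with conditional probability at least $0.9$. Step 1 completes the proof. ∎

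**Theorem 2** There is an absolute constant $c>0$ such that, for every $J\ge2$ and $\lambda>-1$, the tree grown by $C(\lambda)$ satisfies $H\le N^{1-cq}$ with high probability.

**Proof.** Put $\eta=q(v_1)/60$ and $k=\lfloor\eta\log_8N\rfloor$. We first describe two events that do not refer to the tree.

Call a position $a\in\{0,\dots,N\}$ *slow* if $T((a,a+\ell])\le v_1$ for all $\ell\le N^{1/5}$. By Lemma 4 and Markov's inequality, at most $N^{1-2\eta}$ positions are slow with high probability.

A *cell of level $j$* is an interval $[i8^j,(i+1)8^j)$. For a position $x$ and $1\le j\le k$, take the level-$j$ cell containing $x$. Write the half that does not contain $x$ as $[z,z+4h)$, where $h=8^{j-1}$. Call level $j$ *good for $x$* if $(z,z+3h]$ has a barrier.

For fixed $x$ these stretches are disjoint. By Lemma 5 and Hoeffding's inequality, $x$ has fewer than $k/4$ good levels with probability at most $e^{-k/10}$ for large $N$. With high probability, at most $Ne^{-k/20}$ positions have this defect.

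Assume these two events and $G$, and fix any path from the root to a terminal node. By symmetry it suffices to count the splits at which the path discards the left subnode. At most $\sqrt N$ of them occur at nodes of size below $\sqrt N$. The others discard consecutive pieces

$$(a_0,a_1],\dots,(a_{m-1},a_m],\qquad a_0=0.$$

We refer to the $a_i$ as *cut points*.

At most $N^{4/5}$ pieces are longer than $N^{1/5}$. If any other piece is not high, its split has score at most $v+o(1)$ by Lemma 2(2). That split is optimal, so Lemma 2(2) also shows that the left end of the piece is slow. Thus at most $2N^{1-2\eta}$ pieces are not high.

Remove the level-$k$ cells that contain $a_m$ or an end of a piece that is not high. They hold at most $5N^{1-\eta}$ cut points. In each remaining cell that contains a cut point, every position lies in the closure of a high piece.

Let $x$ be a remaining cut point and $j$ a good level for it. The high piece whose closure contains the barrier must extend beyond $(z,z+3h]$. Hence $[z,z+h)$ or $[z+2h,z+3h)$ contains no cut point. So at most seven of the eight subcells of the level-$j$ cell of $x$ contain cut points.

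We finish as in dimension bounds for porous sets (Koskela and Rohde, 1997). Give unit mass to each remaining level-$k$ cell that contains a cut point. Repeatedly divide the mass equally among the subcells that contain cut points. A cut point with at least $k/4$ good levels receives mass at least $8^{-k}(8/7)^{k/4}$. There are therefore at most $2N(7/8)^{k/4}$ such points. Altogether,

$$m\le5N^{1-\eta}+Ne^{-k/20}+2N(7/8)^{k/4}=O(N^{1-\eta/70}).$$

By (5), $\eta\ge q_0q/120$, which proves the theorem. ∎

### 4.2 The family $D(\lambda)$

The weight $\pi_L\pi_R$ removes the floor. To bound the height, we compare how far the walk strays from a line with how much it can move on several disjoint pieces.

For an interval $U$, let $\omega(U)$ be the least uniform distance between $S$ and an affine function on the integer points of the closure of $U$. Let $F_k(U)$ be the maximum of $\sum_i|S(A_i)|$ over at most $k$ disjoint subintervals of $U$. For a constant $K_1$, define

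$$\xi(U)=\frac{|U|}{\{1+\omega(U)\}^2},\qquad \zeta(U)=\sup_{k\ge1}\Big\{\frac{F_k(U)}{\sqrt{|U|}}-K_1\sqrt k\Big\}_+ .$$

**Lemma 6** If $K_1$ is large enough, then $E\exp[c\{\xi(U)+\zeta(U)^2\}]\le K$ for all $U$ whose length $m$ is a power of two.

**Proof.** Every second difference $S_t-2S_{t+d}+S_{t+2d}$ within $U$ has norm at most $4\omega(U)$. By the Paley–Zygmund inequality, there is $c_0\in(0,1)$ such that its norm is at least $c_0\sqrt d$ with probability at least $c_0$. Using disjoint stretches of length $2d$,

$$P\{\omega(U)<c_0\sqrt d/4\}\le(1-c_0)^{\lfloor m/(2d)\rfloor}.$$

For $0<y<m$, the choice $d=\lceil16m/(c_0^2y)\rceil$ gives $P\{\xi(U)>y\}\le Ke^{-cy}$. For $y\ge m$ this probability is zero.

Each subinterval of $U$ is a disjoint union of dyadic subintervals, with at most two of each length $d$. If $d\le m/k$, Hölder's inequality and fourth moments bound the expected maximal contribution of length $d$ to $F_k$ by $Kk^{3/4}(md)^{1/4}$. If $d>m/k$, summing over all $m/d$ intervals gives the bound $Km/\sqrt d$. Hence $EF_k\le(K_1-1)\sqrt{km}$ for a suitable $K_1$.

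Changing one class changes $F_k$ by at most $\sqrt{2J}$. The bounded differences inequality (McDiarmid, 1989) gives

$$P\{\zeta(U)>y\}\le\sum_{k\ge1}e^{-(y+\sqrt k)^2/J}\le Ke^{-y^2/J}.$$

The two tail bounds prove the lemma. ∎

**Theorem 3** For every $J\ge2$ and $\lambda>-1$, there is a constant $K$ such that the tree grown by $D(\lambda)$ satisfies

$$\{1-o(1)\}\log_2N\le H\le K\log N$$

with high probability.

**Proof.** With high probability, every interval in $(0,N]$ with at least $K_2\log N$ objects has all class proportions at least $1/(2J)$, for a suitable $K_2$. Assume this. Terminal nodes then have fewer than $K_2\log N$ objects, which gives the lower bound. Nodes below this size add at most $K_2\log N$ to any depth, so we consider only larger nodes.

In a node $(a,b]$ of size $n$, put

$$R(t)=S_t-S_a-(t-a)(S_b-S_a)/n.$$

By (1), the value of $D(\lambda)$ at $t$ lies between constant multiples of $|R(t)|^2/n^2$. Also $|R(a+1)|\ge c$, and $\max_t|R(t)|\ge\omega(U)$ for every subinterval $U$ of the node. The chosen split therefore satisfies

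$$|R(t)|\ge c\{1+\omega(U)\}=c\sqrt{|U|/\xi(U)}.\tag{6}$$

Fix an object $x$. Let $U_0^-=(x-1,x]$ and $U_0^+=(x,x+1]$. For $j\ge1$, let

$$U_j^-=(x-2^j,x-2^{j-1}],\qquad U_j^+=(x+2^{j-1},x+2^j].$$

Let $k=k_s$ be the number of nodes under consideration that contain $x$ and have size in $(2^{s-1},2^s]$. Each of them lies in $V=(x-2^s,x+2^s]$ and contains $U_{s-2}^-$ or $U_{s-2}^+$. Put

$$\xi_s=\xi(U_{s-2}^-)+\xi(U_{s-2}^+),\qquad \zeta_s=\sum_{j\le s}2^{(j-s)/2}\{\zeta(U_j^-)+\zeta(U_j^+)\}.$$

The subnodes $A_1,\dots,A_k$ discarded at these nodes are disjoint and have total size at most $2^s$. At the $i$th split, $|R(t)|\le|S(A_i)|+|A_i|F_1(V)/2^{s-1}$. We sum (6) over these splits and use the fact that $F_k$ is subadditive over the intervals $U_j^\pm$. This gives

$$ck\,2^{s/2}\xi_s^{-1/2}\le3F_k(V)\le K2^{s/2}(\sqrt k+\zeta_s).$$

Hence $k_s\le K(\xi_s+\zeta_s^2)$. By the Cauchy–Schwarz inequality,

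$$\sum_sk_s\le K\sum_{j\le1+\log_2N}\ \sum_\pm\{\xi(U_j^\pm)+\zeta(U_j^\pm)^2\}.$$

The terms on the right are independent. By Lemma 6, their sum exceeds a large multiple of $\log N$ with probability at most $N^{-2}$. A union bound over $x$ completes the proof. ∎

## 5 Critical values of the parameter

By Theorems 1 and 2, $C(\lambda)$ gives nearly linear depth exactly when its floor lies far in the upper tail of $\chi^2_{J-1}$. We now determine when this happens.

For $-1<\lambda<1$ and $\ell=xJ\le J$, formula (3) reads $\tau_\ell/J=2(x^{1-\lambda}-x)/\{\lambda(1+\lambda)\}$. Over $0<x\le1$, this is largest at $x=(1-\lambda)^{1/\lambda}$, where it equals

$$\kappa(\lambda)=\frac{2(1-\lambda)^{1/\lambda-1}}{1+\lambda}.$$

The identity

$$\log\kappa(\lambda)=\log2-1-\log(1+\lambda)-\int_0^1\log(1-\lambda t)\,dt$$

shows that $\log\kappa$ is strictly convex. Also $\kappa(-1+)=\infty$, $\kappa(0)=2/e$ and $\kappa(1-)=1$. So the equation $\kappa(\lambda)=1$ has exactly one root in $(-1,1)$, namely

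$$\lambda_*\approx-0.379.$$

We have $\kappa>1$ on $(-1,\lambda_*)$ and $\kappa<1$ on $(\lambda_*,1)$.

**Theorem 4** In the model of Section 2, the tree grown by $C(\lambda)$ has the following properties.

1. If $-1<\lambda<\lambda_*$ or $\lambda>1$, there is $\gamma_\lambda>0$ such that, for each sufficiently large fixed $J$, $\bar H\ge N^{1-\exp(-\gamma_\lambda J)}$ with high probability.
2. If $\lambda_*\le\lambda\le1$, then for each $J\ge2$, $H\le N^{1-c}$ with high probability, where $c>0$ is absolute.
3. For each $J\ge2$ and $\epsilon>0$, $\bar H\ge N^{1-\epsilon}$ with high probability whenever the fixed parameter $\lambda$ is sufficiently close to $-1$ or sufficiently large.

**Proof.** If $\lambda<\lambda_*$, then $\liminf_{J\to\infty}\beta/J\ge\kappa(\lambda)>1$. If $\lambda>1$, then $\beta/J\ge\tau_1/J\to\infty$. In both cases Chernoff's bound makes $q$ exponentially small in $J$, and Theorem 1 gives part 1.

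If $\lambda_*\le\lambda\le1$, Lemma 1 gives $\beta\le J$. For $\lambda=1$, this uses $\tau_\ell=J-\ell$ for $\ell\le J$. Thus $q\ge\inf_\nu P(\chi^2_\nu\ge\nu+1)>0$, and Theorem 2 gives part 2.

For fixed $J$, formula (3) shows that $\tau_1\to\infty$ as $\lambda\to-1$ and as $\lambda\to\infty$. Theorem 1 gives part 3. ∎

## 6 Case studies

The following floors are computed from Lemma 1. The last row gives the upper 5% point of $\chi^2_{J-1}$ for comparison.

| Criterion | $J=2$ | $J=10$ | $J=100$ | $J=1000$ |
|---|---|---|---|---|
| $\lambda=-0.9$ | 10.31 | 51.6 | 515.9 | 5159 |
| Freeman–Tukey, $\lambda=-1/2$ | 2.34 | 11.8 | 118.5 | 1185 |
| Entropy, $\lambda=0$ | 1.39 | 7.3 | 73.6 | 736 |
| Cressie–Read, $\lambda=2/3$ | 1.06 | 6.9 | 69.3 | 693 |
| Chi-squared, $\lambda=1$ | 1 | 9 | 99 | 999 |
| $\lambda=2$ | 1 | 33 | 3333 | 333333 |
| 5% point | 3.84 | 16.9 | 123.2 | 1074 |

Take two classes and $\lambda=-0.9$. In a large node, removing a single object scores about $10.31$, whichever class it has. A central split with nominal $p$-value $0.01$ scores only $6.63$ and is rejected.

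For the Freeman–Tukey criterion, $\kappa(-1/2)=32/27>1$. This criterion has the same optimal splits as entropy when all splits are allowed (Shih, 1999, Theorem 3). Yet the two fall on opposite sides of the dichotomy in Theorem 4.

The constants in Theorems 1 and 2 have not been optimized. The table illustrates the mechanism, but it does not certify an exponent for any particular entry.

## 7 Conclusions

The depth of trees from both families has been bounded for one uninformative predictor and equally likely classes. In this model, the balance that $C(\lambda)$ shows under unrestricted splitting does not extend to univariate splits. Inside $-1<\lambda<1$, and already with two classes, exhaustive search can take $N^{2-\epsilon}$ operations on typical data. For many classes, nearly linear depth occurs exactly outside $[\lambda_*,1]$. Multiplying the criterion by $\pi_L\pi_R$ reduces the height to the optimal order $\log N$ for every $\lambda$.

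The exact order of the depth for $\lambda_*\le\lambda\le1$ is not determined here. Trees with several predictors are also left open.
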